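# Limits of Copula-based Kernel Dependence: Estimation Can Be Quadratically Harder than Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Póczos, Ghahramani and Schneider measure dependence by the Maximum Mean Discrepancy between the copula and the uniform distribution. For an $L$-Lipschitz kernel and $m$ observations in $d$ dimensions, their error bound is $(dL^2/m)^{1/4}$ up to a logarithm. We show that no estimator can improve this rate. One fixed universal kernel forces it at every sample size, with the same dependence on $d$ and $L$. The obstruction does not extend to independence testing: for every Lipschitz kernel, a new rank test detects dependence of order $m^{-1/2}$. More generally, for $\beta$-Hölder kernels with $\beta\le1$ in fixed dimension, the worst-case rates are exactly $m^{-\beta/4}$ for estimation and $m^{-\beta/2}$ for testing. We also derive a lower bound for feature selection.

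## 1. Introduction

Kernel dependence measures are popular largely because they are easy to estimate. The Maximum Mean Discrepancy (MMD) and the Hilbert-Schmidt independence criterion can be estimated at rate $m^{-1/2}$ for every bounded kernel. Matching lower bounds were proved by Tolstikhin et al. (2016) and Kalinke & Szabó (2024), and on general spaces by Cribeiro-Ramallo et al. (2026).

Póczos et al. (2012) apply MMD to the copula, which makes their measure $I$ invariant to increasing changes of the marginals. For Lipschitz kernels, their Theorems 8 and 9 give errors $(dL^2/m)^{1/2}$ for $I^2$ and $(dL^2/m)^{1/4}$ for $I$, up to logarithms. Later work reached the parametric rate under more smoothness. Alquier et al. (2023) obtain it for the embedding of the empirical copula when the kernel is twice continuously differentiable. Roy et al. (2019) give limit laws and distribution-free tests for Gaussian kernels. These results might suggest that the exponent $1/4$ is an artifact of the proof. To our knowledge, no lower bound for $I$ of larger order than $m^{-1/2}$ was known.

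*Our contributions* are the following. (i) We prove that both rates of Póczos et al. are minimax optimal under their assumptions, jointly in all parameters, once the logarithms are removed. (ii) We construct a rank test that detects $I$ of order $m^{-1/2}$ for every Lipschitz kernel, and we show that the plug-in statistic has no such guarantee. (iii) We prove a matching lower bound for testing at each Hölder exponent. Lipschitz continuity is thus the weakest Hölder condition that guarantees parametric testing.

The main idea is that a sample locates its points on the copula scale only to within $m^{-1/2}$. An estimator must decide whether the data line up with the fine structure of the kernel under the *true* marginals, and this can be impossible. A test only has to decide whether they line up under *some plausible* marginals. That remains possible down to scale $1/m$. All proofs are in the Appendix.

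**Notation**: We write $[m]=\{1,\dots,m\}$, and $\Pi$ for the uniform distribution on the unit cube. KL, TV and MI denote Kullback-Leibler divergence, total variation distance and mutual information. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

## 2. Kernels and Maximum Mean Discrepancy

Let $k$ be a positive semidefinite kernel on $[0,1]^d$, $d\ge2$, with feature map $\phi$. The embedding of a distribution $Q$ is $\mu[Q]=\int\phi\,dQ$, and MMD is the distance between embeddings.

**Definition 1.** *For $K,L>0$ and $0<\beta\le1$, the class $\mathcal K_\beta(K,L)$ consists of the kernels with $0\le k\le K$ and $|k(x,z)-k(y,z)|\le L\|x-y\|^\beta$ for all $x,y,z$.*

The case $\beta=1$ is the assumption of Póczos et al. (2012). Every kernel in the class satisfies
$$\|\phi(x)-\phi(y)\|^2\le2\min\{K,\;L\|x-y\|^\beta\}.\tag{1}$$
A kernel is *universal* if its RKHS is dense in the continuous functions. The Gaussian kernel $k_0(x,y)=e^{-\|x-y\|^2/2}$ is universal (Steinwart, 2001), and so is its sum with any continuous kernel.

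## 3. Copulas and Ranks

Throughout, $\mathbf X=(X^1,\dots,X^d)$ has unknown continuous marginal distribution functions $F_j$. Its copula is the law $P_{\mathbf Z}$ of $\mathbf Z=(F_1(X^1),\dots,F_d(X^d))$, and
$$I(\mathbf X)=\|\mu[P_{\mathbf Z}]-\mu[\Pi]\|.$$
For a universal kernel, $I=0$ exactly under independence.

We observe an i.i.d. sample $\mathbf X_{1:m}$. Let $R_i\in[m]^d$ be the vector of coordinatewise ranks of $\mathbf X_i$, and let $R$ be the matrix with these rows. The empirical copula consists of the points $\widehat{\mathbf Z}_i=R_i/m$.

For $T=(T_1,\dots,T_d)$ with $T_j:[m]\to[0,1]$, write $T(r)=(T_1(r^1),\dots,T_d(r^d))$. If $O_j$ lists the unobserved values $Z_1^j,\dots,Z_m^j$ in increasing order, then $\mathbf Z_i=O(R_i)$. Under independence, the columns of $R$ are independent uniform permutations, and $R$ is independent of $O$.

## 4. Dependence Estimation

Let $\mathbf U_{1:m}$ be an independent sample from $\Pi$. The estimators of Póczos et al. (2012) are
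$$\widehat I_b=\Big\|\frac1m\sum_i\big(\phi(\widehat{\mathbf Z}_i)-\phi(\mathbf U_i)\big)\Big\|,\qquad
\widehat I_u^2=\frac{\sum_{i\ne j}\langle\phi(\widehat{\mathbf Z}_i)-\phi(\mathbf U_i),\,\phi(\widehat{\mathbf Z}_j)-\phi(\mathbf U_j)\rangle}{m(m-1)}.$$
Put
$$\epsilon_m^2=\min\{K,\;L(d/m)^{\beta/2}\}.$$
Their upper bounds have the following form in expectation.

**Proposition 2.** *For every $k\in\mathcal K_\beta(K,L)$, every distribution and every $m\ge2$, we have $\mathbb E|\widehat I_b-I|\le4\epsilon_m$ and $\mathbb E|\widehat I_u^2-I^2|\le7\epsilon_m^2$.*

Our first main result matches both bounds. It covers all estimators, whether or not they are based on ranks.

**Theorem 3** (Lower bound for estimation). *For all $d,K,L,\beta$ there is a universal kernel $k\in\mathcal K_\beta(K,L)$ such that, for every $m\ge1$ and every estimator $\widehat\theta$,*
$$\sup_{P_{\mathbf X}}\Pr\big[|\widehat\theta-I|\ge c\,\epsilon_m\big]\ge\tfrac14,\qquad
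\sup_{P_{\mathbf X}}\Pr\big[|\widehat\theta-I^2|\ge c\,\epsilon_m^2\big]\ge\tfrac14 .$$

For Lipschitz kernels, accuracy $\epsilon\le c\sqrt K$ therefore takes of the order of $dL^2/\epsilon^4$ observations in the worst case. With known marginals, of the order of $K/\epsilon^2$ would suffice. The unknown marginals are responsible for both the exponent and the factor $d$.

The kernel does not depend on $m$, but the hard distributions do. This is unavoidable, because at a fixed distribution with $I>0$, estimating $I$ is no harder than estimating $I^2$.

The hard copulas place mass on the diagonals of small squares, as shuffles of Min do (Mikusiński et al., 1992). To obtain the factor $d$, we adapt a device of Nemirovski (2000), who encodes a hard functional by one bit of a codeword; see also Koltchinskii & Zhilova (2021).

## 5. Independence Testing

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every product distribution with continuous marginals. The natural test thresholds $\widehat I=\|\frac1m\sum_i\phi(\widehat{\mathbf Z}_i)-\mu[\Pi]\|$. It can miss dependence of order $m^{-1/4}$, however it is calibrated.

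**Proposition 4.** *Let $d=2$, $0<\eta\le1/8$ and $K\ge L\eta/\sqrt m$. There are a kernel in $\mathcal K_1(K,L)$, depending on $m$, and a distribution such that $I^2=L\eta/(2\sqrt m)$ and $\Pr[\widehat I>0]\le4\eta+m^{-1/2}$.*

We instead maximize over plausible values of $O$. Optimizing over marginal transformations goes back to maximal correlation (Rényi, 1959). Here the set of transformations must be just large enough to contain $O$.

Fix $\alpha\in(0,1/2)$, and put $q=\lceil m/d\rceil$ and $\bar t(a)=a/(m+1)$. Let $e_l(a)=\sqrt{2/(m+1)}\,\sin(\pi la/(m+1))$, $l\in[m]$, be the orthonormal sine basis of $\mathbb R^m$. Define
$$\mathcal T=\Big\{T\in[0,1]^{m\times d}:\ \sum_{j=1}^d\sum_{l=1}^m\min(l,q)^{3/2}\langle T_j-\bar t,e_l\rangle^2\le\frac{2d\sqrt q}{\alpha}\Big\},$$
$$Y_T=\frac1m\sum_{i=1}^m\phi(T(R_i))-\frac1{m^d}\sum_{r\in[m]^d}\phi(T(r)),\qquad S=\max_{T\in\mathcal T}\|Y_T\|.$$
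The statistic $S$ depends only on the ranks. We reject when it exceeds the $(1-\alpha)$-quantile of its null distribution, so the test has level $\alpha$.

The analysis uses a concentration inequality for $d$ independent permutations whose constant does not depend on $d$.

**Lemma 5.** *Let $g$ map $[m]^d$ into a Hilbert space, with average $\bar g$. Suppose that $\frac1m\sum_i\|g(R_i)\|^2\le B^2$ for every rank matrix. Then, under independence,*
$$\mathbb E\exp\Big(\frac m{40B^2}\Big\|\frac1m\sum_ig(R_i)-\bar g\Big\|^2\Big)\le2.$$

**Theorem 6** (Upper bound for testing). *Let $k\in\mathcal K_\beta(K,L)$ and $m\ge d^3$. The test rejects with probability at least $1-\alpha$ whenever*
$$I^2\ge C_\alpha\big\{L(d/m)^\beta+Kd/m\big\},$$
*where $C_\alpha$ depends only on $\alpha$.*

For Lipschitz kernels, $O(d^3+d(K+L)/\epsilon^2)$ observations thus suffice to detect $I\ge\epsilon$. The converse comes from the fact that ranks cannot see oscillations at scales well below $1/m$.

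**Lemma 7.** *For a positive integer $n$, let $Q_n$ be the bivariate copula with density $1+\cos(2\pi n(x-y))$. The laws of the rank matrix of $m$ observations under $Q_n$ and under $\Pi$ are within total variation distance $Cm/n$.*

**Theorem 8** (Lower bound for testing). *For all $d,K,L,\beta$ there is a universal kernel $k\in\mathcal K_\beta(K,L)$ with the following property. For each $\eta\in(0,1)$ there is $c_{k,\eta}>0$ such that, for every $m$, every test of level $\alpha$ has power at most $\alpha+\eta$ at some distribution with $I\ge c_{k,\eta}m^{-\beta/2}$. When $\beta=1$, every universal kernel has this property.*

In particular, the Lipschitz kernel of Theorem 3 has estimation rate exactly $m^{-1/4}$ and testing rate exactly $m^{-1/2}$.

## 6. Feature Selection

The max-relevance criterion orders features by $I(X^i,Y)$. It compares values of $I$, and so it inherits the slower rate.

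**Corollary 9.** *Take the kernel of Theorem 3 with $d=2$. For every $m$ and every rule that selects one of two features, there is a law of $(X^1,X^2,Y)$ under which the larger of $I(X^1,Y)$ and $I(X^2,Y)$ is at least $c\,\epsilon_m$ and at least twice the smaller, yet the rule selects the less relevant feature with probability at least $0.49$.*

## 7. Discussion and Conclusion

Under the assumptions of Póczos et al. (2012), only logarithms and constants can be improved in their estimation rates, uniformly over distributions. For testing, the exponent can be doubled, and no more.

The kernels that force slower than parametric rates are built for that purpose, so our results do not conflict with faster rates for particular kernels such as the Gaussian. Two questions remain open. Theorem 6 is sharp in $m$, but we have not determined its optimal dependence on $d$. Also, $S$ involves a nonconvex maximization, and we do not know whether a polynomial-time test attains the same rate.

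## References

Alquier, P., Chérief-Abdellatif, B.-E., Derumigny, A., and Fermanian, J.-D. Estimation of copulas via maximum mean discrepancy. *JASA*, 2023.

Bayer, D. and Diaconis, P. Trailing the dovetail shuffle to its lair. *Ann. Appl. Probab.*, 1992.

Bercu, B. and Touati, A. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.

Carlen, E., Lieb, E. H., and Loss, M. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 2006.

Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

de la Peña, V. H., Klass, M. J., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.

Kalinke, F. and Szabó, Z. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024.

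Koltchinskii, V. and Zhilova, M. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

Mikusiński, P., Sherwood, H., and Taylor, M. D. Shuffles of Min. *Stochastica*, 1992.

Moran, S., Snir, M., and Manber, U. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 1985.

Nemirovski, A. *Topics in Non-parametric Statistics*. Saint-Flour lectures, Springer, 2000.

Póczos, B., Ghahramani, Z., and Schneider, J. Copula-based kernel dependency measures. *ICML*, 2012.

Rényi, A. On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, 1959.

Roy, A., Ghosh, A. K., Goswami, A., and Murthy, C. A. Some new copula based distribution-free tests of independence among several random variables. arXiv:1903.08987, 2019.

Steinwart, I. On the influence of the kernel on the consistency of support vector machines. *JMLR*, 2001.

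Tolstikhin, I., Sriperumbudur, B., and Schölkopf, B. Minimax estimation of maximum mean discrepancy with radial kernels. *NIPS*, 2016.

Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Appendix

### A. Proof of Proposition 2

Given $Z_i^j=z$, the rank $R_i^j$ has law $1+\mathrm{Bin}(m-1,z)$. Hence $\mathbb E\|\widehat{\mathbf Z}_i-\mathbf Z_i\|^2\le d/m$. Put $u=L(d/m)^{\beta/2}$. By (1), Definition 1 and Jensen's inequality, replacing $\widehat{\mathbf Z}_i$ by $\mathbf Z_i$ changes $\widehat I_b$ by at most $\sqrt{2u}$ and $\widehat I_u^2$ by at most $4u$, in expected absolute value.

After the replacement, each of the two empirical embeddings has mean squared error at most $Ld^{\beta/2}/m\le u$. The $U$-statistic is unbiased and its summands are bounded by $2Ld^{\beta/2}$, so its variance is at most $8L^2d^\beta/m\le8u^2$. This gives the bounds $4\sqrt u$ and $7u$. Finally, the two errors never exceed $\sqrt{2K}$ and $4K$. ∎

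### B. Proof of Theorem 3

For a universal kernel, small $I$ forces the copula to be weakly close to $\Pi$. We therefore spread the dependence over many small squares, choosing the squares at each scale to avoid the kernel's features at all coarser scales.

**Step 1: two bivariate copulas at each scale.** For $j\ge1$ put $s_j=2000^{-j}$ and $h_j=s_j^2$, and let
$$N_j=\{(x,y)\in[0,1]^2:\operatorname{dist}(x-y,s_j\mathbb Z)\le2h_j\}.$$
This set has area $a_j=4s_j$.

Divide $[\frac14,\frac34]\times[0,1]$ into grid squares of side $s_j$. Call a square *free* if its $\ell_\infty$ distance from $\bigcup_{i<j}N_i$ exceeds $s_j$. Every point of a non-free square satisfies $\operatorname{dist}(x-y,s_i\mathbb Z)\le2h_i+4s_j$ for some $i<j$. The non-free squares thus have area at most $\sum_{i<j}(4h_i+8s_j)/s_i\le12/1999$. We can therefore select free squares of total area exactly $1/4$.

For $\sigma=\pm1$, translate the selected squares by $(\sigma h_j,0)$. Starting from $\Pi$, move the mass of each translated square vertically onto its increasing diagonal. This preserves both marginals and defines a copula $Q_j^\sigma$. Let $\Delta_j^\sigma$ be the union of these diagonals, and set
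$$\psi_j(z)=\big(1-2\operatorname{dist}(z,\Delta_j^+)/h_j\big)_+-\big(1-2\operatorname{dist}(z,\Delta_j^-)/h_j\big)_+ .$$
On $\Delta_j^\sigma$ we have $x-y\in s_j\mathbb Z+\sigma h_j$. So the two terms have disjoint supports, both inside $N_j$. These supports lie within $3h_j/2$ of free squares, so they miss $N_i$ for $i<j$. It follows that $\sum_j|\psi_j|\le1$. Also, $\psi_j$ is $4/h_j$-Lipschitz.

Under $\Pi$ we have $\mathbb E|\psi_i|\le a_i$. Under $Q_j^\sigma$, which is dominated by $\Pi$ off $\Delta_j^\sigma$, the following hold.

- (a) For $i<j$, $\psi_i$ has the same law as under $\Pi$, because $Q_j^\sigma$ and $\Pi$ agree on $N_i$.
- (b) For $i>j$, $\mathbb E|\psi_i|\le a_i$, because $\psi_i$ vanishes on $\Delta_j^\sigma\subset N_j$.
- (c) $\mathbb E|\psi_j-\sigma\xi|\le a_j$, where $\xi\sim\mathrm{Bernoulli}(1/4)$ is the indicator of $\Delta_j^\sigma$.

**Step 2: hiding the sign in a marginal.** Let $\tau^\sigma$ be the increasing piecewise linear map sending $0,\frac14+\sigma h_j,\frac34+\sigma h_j,1$ to $0,\frac14,\frac34,1$. Let $P_j^\sigma$ be the image of $Q_j^\sigma$ under $(x,y)\mapsto(\tau^\sigma(x),y)$. Its copula is $Q_j^\sigma$.

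The laws $P_j^+$ and $P_j^-$ coincide on the middle strip. On the left and right strips, $P_j^\sigma$ has densities $1+4\sigma h_j$ and $1-4\sigma h_j$. Hence
$$\mathrm{KL}(P_j^\sigma\,\|\,P_j^{-\sigma})=2h_j\log\frac{1+4h_j}{1-4h_j}\le17h_j^2.\tag{2}$$

**Step 3: a hidden bit in $d$ dimensions.** Put $p=\lfloor d/2\rfloor$ and $b=\lceil p/512\rceil$. Choose $V\subset\{\pm1\}^p$ with $2^b$ elements at pairwise Hamming distance at least $p/4$. For $p\le512$, two antipodal points will do. Otherwise the Gilbert-Varshamov bound supplies $e^{p/8}\ge2^b$ points. For $v\in V$ let $P_{j,v}=\bigotimes_{l\le p}P_j^{v_l}$, with one further independent uniform coordinate if $d$ is odd.

Let $m_j=10^{-5}h_j^{-2}$, which is an integer. Label $V$ by $\{0,1\}^b$, draw $v$ uniformly, and draw $m_j$ observations from $P_{j,v}$. The bits $\omega_t$ of the label are independent, so (2) gives
$$\sum_{t\le b}\mathrm{MI}(\omega_t;\mathbf X_{1:m_j})\le\mathrm{MI}(v;\mathbf X_{1:m_j})\le17\,m_j\,p\,h_j^2\le b/8.$$
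Some bit therefore has information at most $1/8$. It splits $V$ into halves $V_j^0$ and $V_j^1$. By Pinsker's inequality, the two corresponding mixture laws of the sample are within total variation distance $1/2$. So with $m\le m_j$ observations, every guess of the half containing $v$ is wrong with probability at least $1/4$.

**Step 4: the kernel.** For $y\in\mathbb R^p$ and $z\in[0,1]^d$ define
$$G_j(y)=\frac1{2p}\Big(\max_{v\in V_j^1}\langle v,y\rangle-\max_{v\in V_j^0}\langle v,y\rangle\Big)_+,\qquad f_j(z)=G_j\Big(\big(\psi_j(z^{2l-1},z^{2l})\big)_{l\le p}\Big).$$
We have $G_j(0)=0$ and $|G_j(y)-G_j(y')|\le\|y-y'\|_1/p$. Thus $f_j\ge0$ and $\sum_jf_j\le1$. With $r_j=h_j\sqrt p/4$, the Cauchy-Schwarz inequality gives
$$|f_j(x)-f_j(y)|\le\min\{1,\|x-y\|/r_j\}\le(\|x-y\|/r_j)^\beta .$$
Put $\lambda_j=\frac12\min\{K,Lr_j^\beta\}$ and $\lambda_0=\lambda_1/(10^4d)\le\frac12\min\{K,L\}$, and define
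$$k(x,y)=\lambda_0k_0(x,y)+\sum_{j\ge1}\lambda_jf_j(x)f_j(y).$$
The series converges uniformly and is at most $K/2$. Moreover,
$$\sum_j\lambda_j|f_j(x)-f_j(y)|f_j(z)\le\tfrac L2\|x-y\|^\beta\sum_jf_j(z)\le\tfrac L2\|x-y\|^\beta .$$
Since $k_0\in\mathcal K_\beta(1,1)$, the kernel $k$ lies in $\mathcal K_\beta(K,L)$. It is universal.

**Step 5: $I$ reveals the bit.** Let $\mathbf Z$ follow the copula of $P_{j,v}$, let $\mathbf U\sim\Pi$, and let $I_0$ be the dependence measure for $k_0$. Then
$$I^2=\lambda_0I_0^2+\sum_{i\ge1}\lambda_i\big(\mathbb Ef_i(\mathbf Z)-\mathbb Ef_i(\mathbf U)\big)^2 .$$
Step 1 couples $\mathbf Z$ and $\mathbf U$ within distance $\sqrt p\,s_j$, and the feature map of $k_0$ is 1-Lipschitz. Since $\lambda_j\ge\lambda_1h_j$, we get $\lambda_0I_0^2\le\lambda_0dh_j\le10^{-4}\lambda_j$. The terms with $i<j$ vanish by (a). For $i>j$, both expectations lie in $[0,a_i]$ by (b).

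For $i=j$, we have $\mathbb Ef_j(\mathbf U)\in[0,a_j]$. By (c), $\mathbb Ef_j(\mathbf Z)$ is within $a_j$ of $\mathbb EG_j(y)$, where $y=(v_l\xi_l)_l$ and the $\xi_l$ are independent $\mathrm{Bernoulli}(1/4)$ variables. The vector $v$ maximizes $\langle\cdot,y\rangle$ over $V$. So $G_j(y)=0$ if $v\in V_j^0$. If $v\in V_j^1$, then
$$\mathbb EG_j(y)=\frac1p\,\mathbb E\min_{v'\in V_j^0}\sum_{l:\,v_l\ne v_l'}\xi_l\ \ge\ \frac1{16}-\sqrt{\frac{\log|V_j^0|}{2p}}\ \ge\ \frac1{32}.$$
Here each sum has mean at least $p/16$ and is sub-Gaussian with variance proxy $p/4$, and $\log|V_j^0|\le p/512$.

Since $a_j\le1/500$ and $\sum_ia_i^2\le5\cdot10^{-6}$, we conclude that
$$I\le\sqrt{\lambda_j}/80\quad\text{if }v\in V_j^0,\qquad I\ge\sqrt{\lambda_j}/40\quad\text{if }v\in V_j^1.\tag{3}$$

Given $m$, take the least $j$ with $m\le m_j$. Then $h_j\ge cm^{-1/2}$, and so $\lambda_j\ge c\,\epsilon_m^2$. An estimate of $I$ or $I^2$ whose error is less than half the corresponding gap in (3) identifies the bit. By Step 3, this fails with probability at least $1/4$ for some $v$. ∎

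### C. Proof of Corollary 9

Take $j$ as above. Here $V=\{\pm1\}$. The second marginal of $P_j^\pm$ is uniform, so we may let $(X^1,Y)\sim P_j^\sigma$ and $(X^2,Y)\sim P_j^{-\sigma}$, with $X^1$ and $X^2$ conditionally independent given $Y$. By (3), the two relevances are separated as claimed, and changing $\sigma$ swaps them.

By (2), the two laws of the sample have divergence at most $34mh_j^2\le34\cdot10^{-5}$. Their total variation distance is therefore below $0.02$, and under one of them the rule errs with probability at least $0.49$. ∎

### D. Proof of Proposition 4

Let $h=\eta/\sqrt m$, and let $g$ be the 1-periodic function given on $[0,1]$ by
$$g(t)=\big(1-|t-\tfrac12|/h\big)_+-\big(1-|t-\tfrac12-2h|/h\big)_+ .$$
It is $1/h$-Lipschitz and has mean zero. The kernel $k(x,y)=\frac{Lh}2\big(1+g(x^2-x^1)g(y^2-y^1)\big)$ lies in $\mathcal K_1(K,L)$. Let $X^1$ be uniform and $X^2=X^1+\frac12\bmod1$. Then $I^2=Lh/2$.

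Let $N\sim\mathrm{Bin}(m,\frac12)$ count the observations with $X_i^1\ge\frac12$. Then $R_i^2-R_i^1\equiv N\pmod m$ for every $i$, so $\widehat I=\sqrt{Lh/2}\,|g(N/m)|$. This is nonzero for at most $4hm+1$ values of $N$, each of probability at most $m^{-1/2}$. ∎

### E. Proof of Lemma 5

Carlen et al. (2006) proved that, for a uniform permutation $\pi$ of $[m]$ and nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\Big(\frac1m\sum_af_i(a)^2\Big)^{1/2}.$$
Apply this to one column of $R$ at a time. It follows that $\mathbb E\prod_if(R_i)\le1$ whenever $f\ge0$ and $f^2$ has average at most 1 over $[m]^d$.

We may assume that the Hilbert space is finite dimensional. Put $g_0=g-\bar g$, and let $\Sigma$ be the average of $g_0\otimes g_0$. Taking expectations in the hypothesis gives $\operatorname{tr}\Sigma\le B^2$ and $\|\bar g\|\le B$. Hence $\sum_i\|g_0(R_i)\|^2\le4mB^2$.

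For a vector $w$, define $f\ge0$ by
$$f(r)^2=\exp\big(\langle w,g_0(r)\rangle-\tfrac12\langle w,g_0(r)\rangle^2-\tfrac12\langle w,\Sigma w\rangle\big).$$
The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ (Bercu & Touati, 2008) shows that $f^2$ has average at most 1. Therefore
$$\mathbb E\exp\big(\langle w,v\rangle-\tfrac12\langle w,Aw\rangle\big)\le1,$$
where $v=\frac12\sum_ig_0(R_i)$ and $A=\frac12\big(m\Sigma+\sum_ig_0(R_i)\otimes g_0(R_i)\big)$.

Following the method of mixtures (de la Peña et al., 2004), integrate over $w\sim N(0,s\,\mathrm{Id})$ with $s=2/(5mB^2)$. Since $\operatorname{tr}(sA)\le1$, the Gaussian integral is
$$\det(\mathrm{Id}+sA)^{-1/2}\exp\big(\tfrac s2\langle v,(\mathrm{Id}+sA)^{-1}v\rangle\big)\ge\exp\big(-\tfrac12+\tfrac s4\|v\|^2\big).$$
So $\mathbb Ee^{s\|v\|^2/4}\le\sqrt e<2$, which is the claim. ∎

### F. Proof of Theorem 6

**The null distribution.** Let $\rho(T,T')^2=\frac1m\sum_j\|T_j-T_j'\|^2$. Each column of $R$ is a permutation, so $\frac1m\sum_i\|T(R_i)-T'(R_i)\|^2=\rho(T,T')^2$ for every $R$. By (1) and Jensen's inequality, $g=\phi\circ T-\phi\circ T'$ satisfies the hypothesis of Lemma 5 with $B^2=2L\rho(T,T')^\beta$. In particular, $\|Y_T-Y_{T'}\|\le2B$ always. For any $N$ pairs at distance at most $u$, Lemma 5 gives
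$$\mathbb E\max\|Y_T-Y_{T'}\|\le C\sqrt{Lu^\beta\log(2N)/m}.\tag{4}$$

Put $\delta^2=2d/(\alpha mq)\le2d^2/(\alpha m^2)$. In the coordinates $x_{jl}=\langle T_j-\bar t,e_l\rangle/\sqrt m$, the metric $\rho$ is Euclidean, and points of $\mathcal T$ satisfy
$$\sum_{j,l}\min(l/q,1)^{3/2}x_{jl}^2\le\delta^2.$$
The coordinates with $l>q$ have norm at most $\delta$. List the others as $x_1,x_2,\dots$ in order of increasing $l$. They satisfy $\sum_ii^{3/2}x_i^2\le r^2$, where $r=\delta(dq)^{3/4}$. This ellipsoid can be covered by $\exp(C(r/u)^{4/3})$ balls of radius $u$ (Wainwright, 2019, Example 5.12), and by one ball if $u\ge r$.

Note that $dq\le2m$. For each integer $s\ge0$, the set $\mathcal T$ therefore contains a $3\cdot2^s\delta$-net of log-cardinality at most $Cm2^{-4s/3}$. At the first $s$ with $2^s\delta\ge r$, we take a single point $T^*$ as the net. At all earlier levels, $m2^{-4s/3}\ge1/2$.

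Now chain through these nets. Use the deterministic bound from $T$ to the finest net, (4) between consecutive nets, and Lemma 5 with $B^2=K$ at $T^*$. This gives
$$\mathbb ES\le C\sqrt{L\delta^\beta}\,\Big(1+\sum_{s\ge0}2^{s(\beta/2-2/3)}\Big)+C\sqrt{K/m}\le C\sqrt{L\delta^\beta}+C\sqrt{K/m}.$$
By Markov's inequality, the critical value is at most $C_\alpha\big(\sqrt L\,(d/m)^{\beta/2}+\sqrt{K/m}\big)$.

**The alternative.** Whatever the copula, each $O_j$ is a vector of uniform order statistics. Its mean is $\bar t$, and its covariances are $a(m+1-a')/((m+1)^2(m+2))$ for $a\le a'$. The covariance matrix is thus the inverse of $\operatorname{tridiag}(-1,2,-1)$ divided by $(m+1)(m+2)$.

The tridiagonal matrix has eigenvectors $e_l$ and eigenvalues $4\sin^2\frac{\pi l}{2(m+1)}\ge\frac{4l^2}{(m+1)^2}$. Hence $\mathbb E\langle O_j-\bar t,e_l\rangle^2\le1/(4l^2)$. Since $\sum_l\min(l,q)^{3/2}/(4l^2)\le\sqrt q$, Markov's inequality gives $\Pr[O\notin\mathcal T]\le\alpha/2$.

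When $O\in\mathcal T$,
$$S\ge\|Y_O\|\ge I-\Big\|\frac1m\sum_i\phi(\mathbf Z_i)-\mu[P_{\mathbf Z}]\Big\|-\|W-\mu[\Pi]\|,$$
where $W=m^{-d}\sum_{i_1,\dots,i_d}\phi(Z_{i_1}^1,\dots,Z_{i_d}^d)$. The first error term has mean at most $\sqrt{K/m}$.

For the second, let $W'$ be the same average over tuples of distinct indices. At most a fraction $d^2/(2m)$ of tuples have a repeated index, so $\|W-W'\|\le\sqrt K\,d^2/m\le\sqrt{Kd/m}$, using $m\ge d^3$. Each summand of $W'$ is distributed as $\phi(\mathbf U)$ with $\mathbf U\sim\Pi$. Moreover, $W'$ is the average, over orderings of the sample, of means of $\lfloor m/d\rfloor$ independent such summands. Hence $\mathbb E\|W'-\mu[\Pi]\|\le\sqrt{2Kd/m}$.

By Markov's inequality, $S\ge I-C\alpha^{-1}\sqrt{Kd/m}$ with probability at least $1-\alpha$. Under the stated condition, this exceeds the critical value. ∎

### G. Proof of Lemma 7

Put $\kappa=m/n$. We may assume that $\kappa$ is below a small absolute constant. Write $\{t\}$ for the fractional part of $t$. Let $\nu$ be the density of the phases $\theta_a=\{nO_1(a)\}$, $a\in[m]$. For $f\ge0$ on $[0,1)^m$, set
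$$\Lambda_f(R)=\iint\prod_{i=1}^m\big(1+\cos2\pi(\theta_{R_i^1}-\theta'_{R_i^2})\big)f(\theta)f(\theta')\,d\theta\,d\theta' .$$
Under $\Pi$, the objects $R$, $O_1$ and $O_2$ are independent, so $\Lambda_\nu$ is the likelihood ratio of the ranks. Below, $R$ is uniform.

**Comparison with a random walk.** Let $D(\theta)$ count the indices $a$ with $\theta_{a+1}<\theta_a$. The integer parts of $nO_1(a)$ form a nondecreasing sequence in $\{0,\dots,n-1\}$ that increases strictly at these indices. Counting such sequences, as in the riffle shuffle formula of Bayer & Diaconis (1992), gives
$$\nu(\theta)=\frac{m!}{n^m}\binom{n+m-1-D}{m}=w(D),\qquad w(t)=\prod_{a=0}^{m-1}\Big(1+\frac{a-t}n\Big).$$
On $[0,m]$ we have $-2\kappa\le(\log w)'\le0$ and $-4\kappa^2/m\le(\log w)''\le0$. Put $D_0=\mathbb E_\nu D$, $\gamma=-(\log w)'(D_0)$ and $\tilde\nu=w(D_0)e^{-\gamma(D-D_0)}$. Then
$$\nu\le\tilde\nu\le\nu\,e^{2\kappa^2(D-D_0)^2/m}.$$
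Replacing one of the $m$ underlying uniform variables changes $D$ by at most 1. McDiarmid's inequality gives $\Pr_\nu[|D-D_0|\ge t]\le2e^{-2t^2/m}$, and so $\int\tilde\nu=1+O(\kappa^2)$.

The function $\tilde\nu$ depends only on the relative order of its arguments. Its average over permutations of the arguments is therefore the constant $\int\tilde\nu$. It follows that $\mathbb E\Lambda_{\tilde\nu}(R)=(\int\tilde\nu)^2$.

Let $\nu^*$ be the probability density proportional to $\exp(-\gamma\sum_{a<m}\{\theta_{a+1}-\theta_a\})$. Since $D=\sum_{a<m}\{\theta_{a+1}-\theta_a\}+\theta_1-\theta_m$, we have $\tilde\nu/\nu^*=1+O(\kappa)$ uniformly. Consequently,
$$\Lambda_\nu\le(1+C\kappa)\Lambda_{\nu^*},\qquad\mathbb E\Lambda_{\nu^*}(R)\le1+C\kappa.\tag{5}$$

**Cancellation on a forest.** Under $\nu^*$, the phases form a random walk on the circle with a uniform starting point. Its increments have density at least $e^{-\gamma}\ge1-2\kappa$. So we may generate each increment independently as follows. With probability $1-2\kappa$ it is uniform. Otherwise it is drawn from a residual law, and we call it a *bond*.

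The bonds divide $[m]$ into runs of consecutive indices. Given the bonds and their values, the runs are rotated by independent uniform angles.

Form a bipartite multigraph on the runs of $\theta$ and of $\theta'$. Its $i$-th edge joins the run containing $R_i^1$ to the run containing $R_i^2$. If the graph is a forest, integrating out the angles one leaf at a time shows that the product in $\Lambda_{\nu^*}$ has conditional mean 1. The product is always nonnegative, so
$$\Lambda_{\nu^*}(R)\ge F(R):=\Pr[\text{forest}\mid R].$$

A cycle of length $2l$, $l\ge1$, consists of $2l$ distinct observations that, in each coordinate, form $l$ prescribed pairs lying in $l$ distinct runs. Pairs in distinct runs span disjoint intervals. So the expected number of $2l$-tuples of distinct positions that form such pairs is at most
$$\Big(2m\sum_{t\ge1}(2\kappa)^t\Big)^l\le(8m\kappa)^l.$$
There are $H=m!/(m-2l)!\ge(m/e)^{2l}$ tuples of observations. The positions of each tuple are uniform, independently in the two coordinates. The expected number of cycles of length $2l$ is thus at most $H\big((8m\kappa)^l/H\big)^2\le(8e\kappa)^{2l}$. Summing over $l$ gives $\mathbb EF\ge1-C\kappa^2$.

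Since $F\le\min\{1,\Lambda_{\nu^*}\}$, (5) yields
$$\mathrm{TV}=\mathbb E(\Lambda_\nu-1)_+\le\mathbb E\big[(1+C\kappa)\Lambda_{\nu^*}-F\big]\le C\kappa.\qquad∎$$

### H. Proof of Theorem 8

For $\beta=1$, take the copula density $1+t\cos2\pi(x^1-x^2)$ with $t=\eta/\sqrt m$. For a universal kernel, $I$ is a positive multiple of $t$. The sample has divergence at most $mt^2/2$ from a uniform sample, and Pinsker's inequality gives the claim.

For $\beta<1$, let
$$k(x,y)=\lambda\Big(k_0(x,y)+\sum_{j\ge0}2^{-\beta j}\big[1+\cos\big(2\pi2^j(x^1-x^2-y^1+y^2)\big)\big]\Big).$$
We have $\sum_j2^{-\beta j}\min\{1,2^jt\}\le C_\beta t^\beta$. So $k$ is universal and lies in $\mathcal K_\beta(K,L)$ for small $\lambda>0$.

Let $n$ be the least power of 2 for which the bound of Lemma 7 is at most $\eta/2$, so that $n\le Cm/\eta$. Let $Q$ be $Q_n$ with $d-2$ further independent uniform coordinates. The term with $2^j=n$ shows that $Q$ has $I^2\ge\lambda n^{-\beta}/4$. Lemma 7 now proves the theorem for rank tests.

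For a general test $\varphi$, we use a Ramsey reduction in the manner of Moran et al. (1985). For increasing integer sequences $t_1^j<\dots<t_J^j$, put
$$X^j=t^j_{\lceil JZ^j\rceil}+\zeta^j,$$
where the $\zeta^j$ are independent and uniform on $[0,1]$. If $\mathbf Z\sim\Pi$, then $\mathbf X$ has independent continuous coordinates. If $\mathbf Z\sim Q$, the copula of $\mathbf X$ does not depend on the sequences and can be coupled with $Q$ within distance $\sqrt d/J$. Choose $J$ so large that this copula has $I^2\ge\lambda n^{-\beta}/8$, and that ties among the integer parts in the sample have probability at most $\eta/8$.

Colour each set of $md$ positive integers as follows. Split it into $d$ consecutive blocks of size $m$. For each rank matrix $R$, arrange block $j$ according to column $j$ of $R$, add independent uniform noise, and record the rejection probability of $\varphi$, rounded down to a multiple of $\eta/8$. The colour is the resulting function of $R$.

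There are finitely many colours. By Ramsey's theorem, there are $Jd$ integers all of whose $md$-subsets have the same colour $\varphi^*$. Use their $d$ consecutive blocks of size $J$ as the sequences $t^j$. Under both $\Pi$ and $Q$, the rejection probability of $\varphi$ is then within $\eta/4$ of $\mathbb E\varphi^*(R)$. By Lemma 7, the power at the alternative built from $Q$ is at most $\alpha+\eta/4+\eta/2+\eta/4=\alpha+\eta$. ∎
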